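# On the nonergodic convergence rates of the accelerated primal-dual algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case rate of convergence of the last iterate of the accelerated primal-dual algorithm of Chambolle and Pock. With the two classical step size rules, its primal-dual gap has order $1/N$ and $1/N^{3/2}$, and is thus slower than the ergodic gap. If one constant in the rule is reduced below a sharp threshold, the last iterate attains the optimal rate $O(1/N^2)$, without averaging, additional momentum or restarts. These estimates are global and dimension-free. We also prove that the dual iterates converge weakly, and that the last iterate adapts to the growth of the dual objective. This explains why it can outperform the ergodic sequence.

**MSC Classification:** 49M29, 65K10, 90C25, 90C60

**Keywords:** Saddle-point problems, primal-dual algorithms, acceleration, last iterate, convergence rates.

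## 1 Introduction

This work concerns the accelerated primal-dual algorithm for strongly convex problems introduced in [4]. Chambolle and Pock proved in [5] that a weighted average of its iterates has a primal-dual gap of order $1/N^2$. In their Euclidean experiments the iterates themselves did much better than this average. They asked for an explanation, and for a proof of the rate which avoids averaging [5, Sec. 7.2.2].

We answer both questions. The algorithm reduces its primal step $\tau_n$ by the factor $(1+\mu\tau_n)^{-1/2}$, where $\mu$ is chosen from the strong convexity parameter $\gamma$. The behavior of the last iterate is governed by
$$a=2\gamma/\mu .$$
Its exact worst-case orders, for a bounded dual domain, are the following.

| Parameter | Dual error and gap | Primal error |
|---|---|---|
| $a=1$, the rule of [4] | $N^{-1}$ | $N^{-3/2}$ |
| $a=2$, the rule (37) of [5] | $N^{-3/2}$ | $N^{-7/4}$ |
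| $1\le a\le3$ | $N^{-(a+1)/2}$ | $N^{-(a+5)/4}$ |
| $a\ge3$ | $N^{-2}$ | $N^{-2}$ |

Thus the estimate asked for in [5] is false for the steps used there, and becomes true when $\gamma$ is replaced by $2\gamma/3$ in the step size rule. In the second part we prove faster rates under growth conditions. For the least squares problem of [5], with the original steps and a unique solution, they give an objective error $O(1/N^4)$.

For constant steps, the nonergodic rate $o(1/\sqrt N)$ is classical [6, 7], and local linear convergence is studied in [14]. For accelerated steps, the nonergodic guarantee in [4, 3, 8] is $\|x^N-x^*\|^2=O(1/N^2)$. For a Lipschitz objective this only gives an error $O(1/N)$, and it gives no rate for the dual iterates. Nonergodic $O(1/N^2)$ rates are known for modified methods, which incorporate inertia or a running average [18, 19, 16, 11]. First-order methods cannot improve on this order [15]. To our knowledge, neither the rates in the table nor the convergence of the dual iterates have been published for the original algorithm.

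Several of our tools have a history. The metric $M$ below is that of He and Yuan [10], and deducing a rate from a summable, monotone residual is standard [7]. Weighted sums of convexity inequalities between pairs of iterates are used in performance estimation [9] and in the theory of Zames–Falb multipliers [13]. A threshold in the damping, and adaptation to growth, are known for Nesterov's method [17, 1]. The new ingredient here is a balance between the primal and dual parts of the residual. We establish it first for consecutive iterates, and then on the time scale $\sqrt N$.

We consider the problem
$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\langle Kx,y\rangle+g(x)-h^*(y)\tag{1}$$
in real Hilbert spaces, under the following assumptions:

(i) $K:\mathcal X\to\mathcal Y$ is linear and bounded;

(ii) $g$ and $h^*$ are proper, convex and lower semicontinuous, and $g-\frac\gamma2\|\cdot\|^2$ is convex for some $\gamma>0$;

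(iii) there is a saddle point $(x^*,y^*)$, with value $\mathcal L^*$.

The primal and dual objectives are $\mathcal P(x)=\sup_y\mathcal L(x,y)$ and $\mathcal D(y)=\inf_x\mathcal L(x,y)$. We treat Euclidean proximity operators, and do not include the explicit smooth term of [5].

## 2 The general iteration

> **Algorithm 1: Accelerated primal-dual algorithm**
>
> - Input: $\mu\in(0,2\gamma]$, and $\tau_0,\sigma_0>0$ with $\tau_0\sigma_0\|K\|^2\le1$.
> - Initialization: $x^{-1}=x^0\in\mathcal X$, $y^0\in\mathcal Y$, $\theta_0=1$.
> - Iterations: for $n\ge0$,
> $$\begin{cases}y^{n+1}=(I+\sigma_n\partial h^*)^{-1}\big(y^n+\sigma_nK(x^n+\theta_n(x^n-x^{n-1}))\big)\\ x^{n+1}=(I+\tau_n\partial g)^{-1}(x^n-\tau_nK^*y^{n+1})\\ \theta_{n+1}=(1+\mu\tau_n)^{-1/2},\quad\tau_{n+1}=\theta_{n+1}\tau_n,\quad\sigma_{n+1}=\sigma_n/\theta_{n+1}.\end{cases}\tag{2}$$

**Theorem 1.** *Let $a=2\gamma/\mu\ge1$, and set*
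$$\kappa=\min\Big\{2,\frac{a+1}2\Big\},\qquad R_0^2=\frac{\|x^0-x^*\|^2}{\tau_0}+\frac{\|y^0-y^*\|^2}{\sigma_0}.$$
*There is a constant $C$, depending only on $a$ and $\mu\tau_0$, such that for all $N\ge2$ and $y\in\mathcal Y$,*
$$\mathcal L^*-\mathcal D(y^N)\le\frac{CR_0^2}{N^\kappa},\tag{3}$$
$$\mathcal L(x^N,y)-\mathcal L^*\le\frac{CR_0}{N^{1+\kappa/2}}\Big(R_0+\frac{\|y-y^*\|}{\sqrt{\sigma_0}}\Big).\tag{4}$$

**Remark 1.** If $\operatorname{dom}h^*$ is bounded, the supremum over $y$ in (4) bounds $\mathcal P(x^N)-\mathcal L^*$. Since $1+\kappa/2\ge\kappa$, the gap $\mathcal P(x^N)-\mathcal D(y^N)$ is then $O(N^{-\kappa})$. The limit case $\tau_0\sigma_0\|K\|^2=1$ is allowed.

The proof occupies Sections 2–4. Until Section 6, the constants $C,c>0$ and those in $O(\cdot)$ depend only on $a$ and $\mu\tau_0$.

### 2.1 Normalization

We replace $\mathcal L$ by
$$\frac2\mu\Big(\mathcal L\big(x^*+x,\ y^*+\tfrac\mu2\sqrt{\tau_0\sigma_0}\,y\big)-\mathcal L^*\Big),$$
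absorb the linear terms in $g$ and $h^*$, and keep the same notation. The saddle point is now $(0,0)$. Moreover $\|K\|\le1$, the functions $g,h^*$ are nonnegative and vanish at $0$, and $g$ is $a$-strongly convex.

The steps $\tau_n,\sigma_n$ become $1/s_{n+1}$ and $s_{n+1}$, where $s_{n+1}=2/(\mu\tau_n)$. We have $\theta_n=s_n/s_{n+1}$ for $n\ge1$, and
$$s_{n+1}^2=s_n^2+2s_n,\qquad s_{n+1}-s_n=1-\frac1{s_n+s_{n+1}+1}.\tag{5}$$
Hence $cn\le s_n\le Cn$ and $s_n=n+O(\log(n+1))$, and the second differences of $s_n$ are $O(n^{-2})$. We let $R^2=s_1^2\|x^0\|^2+\|y^0\|^2$, so that $\frac\mu2R^2=s_1R_0^2$.

Define the velocities
$$w^n=s_n(x^n-x^{n-1}),\qquad v^n=y^{n+1}-y^n,\qquad V^n=(w^n,v^n),$$
with $w^0=0$. The iteration (2) provides $p^n\in\partial g(x^n)$ and $q^n\in\partial h^*(y^n)$ such that
$$w^n=-K^*y^n-p^n\quad(n\ge1),\qquad v^n=s_{n+1}(Kx^n-q^{n+1})+Kw^n\quad(n\ge0).\tag{6}$$
We use the seminorm
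$$\|(u,y)\|_M^2=\|u\|^2+\|y\|^2-2\langle Ku,y\rangle\ \ge\ \max\{\|u-K^*y\|^2,\|y-Ku\|^2\},\tag{7}$$
and write
$$e_n=\|V^n\|_M^2,\qquad k_n=\langle Kw^n,v^n\rangle,\qquad\xi^n=w^n-K^*v^n,\qquad\eta^n=v^n-Kw^n .$$
Then $\|\xi^n\|^2\le e_n$, $\|\eta^n\|^2\le e_n$, and $e_n=\|w^n\|^2+\langle\eta^n,v^n\rangle-k_n$.

Let $\partial_y$ denote the superdifferential in $y$. For $n\ge1$, (6) gives
$$\begin{aligned}-\xi^n&\in\partial_x\mathcal L(x^n,y^{n+1}),&\eta^n/s_{n+1}&\in\partial_y\mathcal L(x^n,y^{n+1}),\\ -w^n&\in\partial_x\mathcal L(x^n,y^n),&(\eta^{n-1}+Kw^n)/s_n&\in\partial_y\mathcal L(x^n,y^n).\end{aligned}\tag{8}$$
Finally, we abbreviate $\mathcal L_{n,m}=\mathcal L(x^n,y^m)$.

### 2.2 Basic estimates

**Lemma 1.** *For $n\ge2$, let*
$$d_n=\langle\xi^{n-1},w^n\rangle-(1+a/s_n)\|w^n\|^2,\qquad\Gamma_n=\|V^n-V^{n-1}\|_M^2+d_n .$$
*Then $0\le d_n\le e_{n-1}$, and*
$$\|w^n\|^2\le e_{n-1},\qquad\|v^n\|^2\le Ce_{n-1},\tag{9}$$
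$$e_n-e_{n-1}+\Gamma_n\le\frac2{s_n}\big(\langle\eta^n,v^n\rangle-a\|w^n\|^2\big)+\frac{Ce_{n-1}}{n^2},\tag{10}$$
$$|k_n|+d_n\le3\sqrt{\Gamma_ne_{n-1}}+ae_{n-1}/s_n.\tag{11}$$
*In particular, for $N\ge1$,*
$$e_N\le\frac CN\sum_{N/2\le n\le N}e_n.\tag{12}$$

*Proof.* We have $\xi^{n-1}-w^n=p^n-p^{n-1}$, so strong monotonicity of $\partial g$ gives $d_n\ge0$. It follows that $\|w^n\|\le\|\xi^{n-1}\|$ and $d_n\le e_{n-1}$. Similarly, $\eta^{n-1}+Kw^n-\theta_n\eta^n=s_n(q^{n+1}-q^n)$, so that
$$\theta_n\langle\eta^n,v^n\rangle\le\langle\eta^{n-1},v^n\rangle+k_n .$$
This yields $\theta_n\|v^n\|\le3\sqrt{e_{n-1}}$, and (9) follows.

Adding the last displayed inequality to the definition of $d_n$, we find
$$e_n+\frac a{s_n}\|w^n\|^2+d_n-(1-\theta_n)\langle\eta^n,v^n\rangle\le\langle V^{n-1},V^n\rangle_M .$$
The right-hand side equals $\frac12(e_n+e_{n-1}-\|V^n-V^{n-1}\|_M^2)$. Since $1-\theta_n=1/s_n+O(n^{-2})$, we obtain (10).

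Next, $\langle\xi^n,w^n\rangle=\|w^n\|^2-k_n$ gives
$$-k_n=\langle\xi^n-\xi^{n-1},w^n\rangle+d_n+a\|w^n\|^2/s_n .$$
With (7) and $d_n\le\sqrt{\Gamma_ne_{n-1}}$, this proves (11). Finally, (9) and (10) imply $e_n\le(1+C/n)e_{n-1}$, hence (12). □

**Lemma 2.** *Let $\mathcal E_n=\|(s_{n+1}x^n,y^{n+1})\|_M^2$. Then $\mathcal E_0+2s_1\langle q^1,y^1\rangle\le R^2$, and for $n\ge1$,*
$$\mathcal E_n+e_n+2s_n\big(\langle p^n,x^n\rangle-\|x^n\|^2\big)+2s_{n+1}\langle q^{n+1},y^{n+1}\rangle=\mathcal E_{n-1}.\tag{13}$$
*Consequently,*
$$s_{n+1}\|x^n\|\le R,\qquad\|y^n\|\le2R,\qquad\sum_{n\ge1}e_n\le R^2.\tag{14}$$
*If $a>1$, then also*
$$\sum_{n\ge1}s_n\big(g(x^n)+h^*(y^n)\big)\le CR^2,\qquad\sup_N\Big|\sum_{n=1}^Ns_n\mathcal L_{n,n}\Big|\le CR^2.\tag{15}$$

*Proof.* Multiply the two equations in (6) by $2s_nx^n$ and $2y^{n+1}$. Using (5), we get
$$\begin{aligned}s_{n+1}^2\|x^n\|^2-s_n^2\|x^{n-1}\|^2+\|w^n\|^2+2s_n\big(\langle p^n,x^n\rangle-\|x^n\|^2\big)&=-2s_n\langle Kx^n,y^n\rangle,\\ \|y^{n+1}\|^2-\|y^n\|^2+\|v^n\|^2+2s_{n+1}\langle q^{n+1},y^{n+1}\rangle&=2\langle K(s_{n+1}x^n+w^n),y^{n+1}\rangle.\end{aligned}$$
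Their sum is (13). The second identity for $n=0$ gives the bound on $\mathcal E_0$.

We have $\langle q^n,y^n\rangle\ge h^*(y^n)\ge0$ and $\langle p^n,x^n\rangle\ge g(x^n)+\frac a2\|x^n\|^2\ge a\|x^n\|^2$. Hence $\mathcal E_n\le R^2$ and $\sum_{n\ge1}e_n\le R^2$. Moreover, by (6) and (7),
$$(s_n+a)\|x^n\|\le\|s_nx^{n-1}-K^*y^n\|\le R,\qquad\|y^{n+1}-s_{n+1}Kx^n\|\le R.$$
This proves (14).

If $a>1$, (13) also gives $\sum s_n\langle p^n,x^n\rangle\le CR^2$, and the first part of (15) follows. By (9) and (14), $\sum\|w^n\|^2\le CR^2$. The first identity of the proof then bounds the partial sums of $s_n\langle Kx^n,y^n\rangle$, which gives the second part. □

**Lemma 3.** *For $n\ge1$ and $y\in\mathcal Y$,*
$$\mathcal L(x^n,y)-\frac{\sqrt{e_n}}{s_{n+1}}\|y-y^{n+1}\|\le\mathcal L_{n,n+1}\le\mathcal D(y^{n+1})+\frac{e_n}{2a}.\tag{16}$$
*For $n\ge2$, letting $j_n=s_n(\mathcal L_{n,n}-\mathcal L_{n-1,n})$,*
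$$|j_n|\le e_{n-1},\qquad\mathcal L(x^n,y)\le(5R+2\|y\|)\frac{\sqrt{e_{n-1}}}{s_n}.\tag{17}$$

*Proof.* The first line of (8) gives (16), by concavity in $y$ and strong convexity in $x$. The two subgradients in $x$ give
$$-\langle\xi^{n-1},w^n\rangle\le j_n\le-\|w^n\|^2 .$$
The second line of (8) gives $\mathcal L(x^n,y)\le\mathcal L_{n,n}+2\sqrt{e_{n-1}}\|y-y^n\|/s_n$ and $\mathcal L_{n,n}\le\mathcal L(0,y^n)-\langle w^n,x^n\rangle$. Since $\mathcal L(0,y^n)\le0$, we conclude with (9) and (14). □

By (16) with $y=0$ and (17), Theorem 1 follows from the single estimate
$$e_N\le CR^2N^{-\kappa}.\tag{18}$$
For $a=1$, this is a consequence of (12) and (14). The next two sections treat $a\ge3$ and $1<a<3$.

## 3 The optimal rate for the last iterate

### 3.1 Convergence analysis

The idea is the following. In (10), the primal part of $e_n$ decays at the rate $2a/n$, while the dual part may grow at the rate $2/n$. The primal step decreases the Lagrangian and the dual step increases it, by amounts proportional to these two parts. So the variation of the Lagrangian controls their difference, and we may use the mean decay rate $(a-1)/n$.

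**Lemma 4.** *Let $F_n=e_n-(a+1)\mathcal L_{n,n+1}$. Then for $n\ge1$,*
$$F_n\ge\frac{a-1}{2a}e_n-(a+1)\mathcal D(y^{n+1})\ge0,\tag{19}$$
*and for $n\ge2$,*
$$F_n-F_{n-1}\le-\frac{a-1}{s_n}e_n+\frac{Ce_{n-1}}{n^2}.\tag{20}$$

*Proof.* Inequality (19) follows from (16) and $\mathcal D\le0$. By (8),
$$\mathcal L_{n,n+1}-\mathcal L_{n,n}\ge\frac{\langle\eta^n,v^n\rangle}{s_{n+1}},\qquad\mathcal L_{n,n}-\mathcal L_{n-1,n}\ge-\frac{\langle\xi^{n-1},w^n\rangle}{s_n}.$$
Therefore, using (9),
$$\mathcal L_{n,n+1}-\mathcal L_{n-1,n}\ge\frac{\langle\eta^n,v^n\rangle-\|w^n\|^2-d_n}{s_n}-\frac{Ce_{n-1}}{n^2}.$$
We subtract $a+1$ times this inequality from (10). Since $\|w^n\|^2+\langle\eta^n,v^n\rangle=e_n+k_n$, the result is
$$F_n-F_{n-1}+\Gamma_n\le-\frac{a-1}{s_n}(e_n+k_n)+\frac{a+1}{s_n}d_n+\frac{Ce_{n-1}}{n^2}.$$
By (11) and Young's inequality, the terms in $k_n$ and $d_n$ are at most $\Gamma_n+Ce_{n-1}/n^2$. □

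*Proof of (18) for $a\ge3$.* From (5) and (20),
$$s_{n+1}^2F_n-s_n^2F_{n-1}\le-(a-3)s_ne_n-2(a+1)s_n\mathcal L_{n,n+1}+Ce_{n-1}.$$
By Lemma 3,
$$-s_n\mathcal L_{n,n+1}=-s_{n+1}\mathcal L_{n+1,n+1}+j_{n+1}+(s_{n+1}-s_n)\mathcal L_{n,n+1}\le-s_{n+1}\mathcal L_{n+1,n+1}+2e_n .$$
Also $F_1\le CR^2$, by (14) and (16). We sum from $n=2$ to $N$ and use (14), (15):
$$s_{N+1}^2F_N+(a-3)\sum_{n=2}^Ns_ne_n\le CR^2.\tag{21}$$
Together with (19), this gives $e_N\le CR^2/N^2$. □

**Remark 2.** If $a>3$, then $\sum ne_n<\infty$ by (21), and (12) gives $e_N=o(N^{-2})$. For each fixed problem, the bounds (3) and (4) then improve to $o(N^{-2})$.

### 3.2 Convergence of the dual iterates

**Theorem 2.** *For every $a\ge1$, the sequence $(y^n)$ converges weakly to a maximizer of $\mathcal D$.*

*Proof.* We adapt Opial's argument. By (14) and (16), $(y^n)$ is bounded and $\mathcal D(y^n)\to0$. As $\mathcal D$ is weakly upper semicontinuous, each weak cluster point maximizes $\mathcal D$, and hence forms a saddle point with $x^*$. Take two such points, and normalize so that they are $0$ and $\bar y$.

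Lemma 2 applies to both saddle points, so both energies converge. Taking their difference, $\langle y^{n+1}-s_{n+1}Kx^n,\bar y\rangle$ converges.

Since $a\ge1$,
$$\langle p^n,x^n\rangle-\|x^n\|^2\ge\mathcal L(x^n,0)-\tfrac a2\|x^n\|^2\ge0 .$$
Thus (13) shows that $s_n(\mathcal L(x^n,0)-\frac a2\|x^n\|^2)\to0$. The same holds with $\bar y$ in place of $0$. Subtracting, and using $h^*(\bar y)=0$, we get $s_n\langle Kx^n,\bar y\rangle\to0$.

Therefore $\langle y^n,\bar y\rangle$ converges. Both $0$ and $\|\bar y\|^2$ are cluster values of this sequence, so $\bar y=0$. □

## 4 The rate below the threshold

Let now $b=a-1\in(0,2)$. This includes the steps of [5]. The decay rate $b/n$ in (20) corresponds to the order $N^{-b}$, whereas (18) claims $N^{-1-b/2}$. To obtain it, we compare each iterate with all those at a time distance of order $\sqrt N$.

### 4.1 Two-point inequalities and choice of the weights

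Let $X_{n,m}=\|x^n-x^m\|^2$ and $Y_{n,m}=\|y^n-y^m\|^2$. For $n\ge3$ and $m\ge1$,
$$\tfrac12\big[(s_n+a)X_{n,m}-s_nX_{n-1,m}\big]+\frac{\|w^n\|^2}{2s_n}\le\mathcal L_{m,n}-\mathcal L_{n,n},\tag{22}$$
$$\begin{aligned}\tfrac12\big[Y_{n,m}-Y_{n-1,m}\big]&+\tfrac12\|v^{n-1}\|^2-k_{n-1}+j_n-j_{n-1}\\&\le s_n\mathcal L_{n,n}-(s_n+s_{n-1})\mathcal L_{n-1,m}+s_{n-1}\mathcal L_{n-2,m}.\end{aligned}\tag{23}$$
Indeed, (22) is the strong convexity inequality for the subgradient $-w^n$ in (8). For (23), write $v^{n-1}=\eta^{n-1}+Kw^{n-1}$ and add the relations
$$\begin{aligned}\langle\eta^{n-1},y^n-y^m\rangle&\le s_n(\mathcal L_{n-1,n}-\mathcal L_{n-1,m})=s_n\mathcal L_{n,n}-j_n-s_n\mathcal L_{n-1,m},\\ \langle Kw^{n-1},y^n-y^m\rangle&=k_{n-1}+j_{n-1}-s_{n-1}(\mathcal L_{n-1,m}-\mathcal L_{n-2,m}).\end{aligned}$$

Let $\varepsilon\in(0,1/16]$ be a small constant, to be fixed at the end, and let $0<\lambda\le\varepsilon^2$. Until then, all constants are independent of $\varepsilon$ and $\lambda$. Set
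$$T=\Big\lceil\frac1{\varepsilon\lambda}\Big\rceil,\qquad r=\frac1{1+\lambda},\qquad\rho(t)=t^b\exp\Big(\frac1{\varepsilon\lambda t}-\frac{\lambda^2t}\varepsilon\Big),$$
$$\rho_n=\rho(n),\qquad\delta_n=\frac b{\lambda n},\qquad\tilde\rho_n=(1-\delta_n)\rho_n,\qquad\chi_n=\lambda^2+\frac1{\lambda n^2}.$$
For $t\ge T$ we have $|(\log\rho)'(t)|\le4\varepsilon\lambda$ and $|(\log\rho)''(t)|\le4/t^2$. For $n\ge T$ we have $\delta_n\le2\varepsilon$, $\chi_n/\varepsilon\le2\varepsilon\lambda$, and
$$\frac{\rho_{n+1}}{\rho_n},\ \frac{\tilde\rho_{n+1}}{\tilde\rho_n}=1+\frac bn-\frac{\chi_n}\varepsilon+O(\chi_n),\qquad\frac1{s_n}=\frac1n+O(\chi_n).\tag{24}$$
The last relation uses $\chi_n\ge n^{-4/3}$.

For $n,m\ge T$, define
$$\beta_{n,m}=\begin{cases}\lambda\rho_nr^{n-m}&n\ge m,\\ \lambda\tilde\rho_mr^{m-n}&n<m.\end{cases}$$
For $n\ge T$ and $m\ge T-1$, define
$$\alpha_{n,m}=(s_{m+1}+s_m)\beta_{m+1,n}-s_{m+1}\beta_{m+2,n}.$$
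Since $\beta_{m+2,n}\le\frac32\beta_{m+1,n}$, we have $\alpha_{n,m}\ge0$ when $\varepsilon$ is small. The row sums are
$$\bar\beta_n=\sum_{m\ge T}\beta_{n,m},\qquad\bar\alpha_n=\sum_{m\ge T-1}\alpha_{n,m}=\sum_{m\ge T}s_m\beta_{m,n}+s_{T-1}\beta_{T,n}.$$

### 4.2 Convergence analysis

**Lemma 5.** *If $\varepsilon$ is small enough, then $E:=\sum_{n\ge T}\rho_ne_n\le CT^bR^2$.*

*Proof.* We sum (22) with the weights $\alpha_{n,m}$ and (23) with the weights $\beta_{n,m}$. All series converge absolutely, because $\rho$ decays exponentially. The definition of $\alpha$ makes the terms $\mathcal L_{m,n}$ of (22) cancel the last two terms of (23), except those in $\mathcal L_{T-2,m}$. We obtain
$$\Sigma_1+\Sigma_2\le\Sigma_3+CT^bR^2,\tag{25}$$
where
$$\begin{aligned}\Sigma_1&=\frac12\sum_{n>m\ge T}\big(A_{n,m}X_{n,m}+B_{n,m}Y_{n,m}\big),\\ \Sigma_2&=\sum_{n\ge T}\Big[\frac{\bar\alpha_n}{2s_n}\|w^n\|^2+\bar\beta_{n+1}\big(\tfrac12\|v^n\|^2-k_n\big)+(\bar\beta_n-\bar\beta_{n+1})j_n\Big],\\ \Sigma_3&=\sum_{n,m\ge T}s_n\beta_{n,m}(\mathcal L_{n,n}-\mathcal L_{m,m}),\end{aligned}$$
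and
$$\begin{aligned}A_{n,m}&=(s_n+a)\alpha_{n,m}-s_{n+1}\alpha_{n+1,m}+(s_m+a)\alpha_{m,n}-s_{m+1}\alpha_{m+1,n},\\ B_{n,m}&=\beta_{n,m}-\beta_{n+1,m}+\beta_{m,n}-\beta_{m+1,n}.\end{aligned}$$

The remainder in (25) accounts for the terms in which $X$ or $Y$ has an index $T-1$, and for
$$s_{T-1}\sum_{m\ge T}\beta_{T,m}(\mathcal L_{T-2,m}-\mathcal L_{m,m}),\qquad\bar\beta_T\big(\tfrac12\|v^{T-1}\|^2-k_{T-1}-j_{T-1}\big).$$
For $n,m\ge T-2$, Lemma 2 gives $X_{n,m}\le CR^2/T^2$, $Y_{n,m}\le CR^2$ and $|\mathcal L_{n,m}|\le CR^2/T$. Using also (9) and (17), all these terms are bounded by
$$CR^2\sum_{m\ge T}\frac mT(\beta_{T,m}+\beta_{m,T})\le CT^bR^2 .$$
Below we also use that $\sum_{n\ge T}\rho_ne_{n-1}\le2E+CT^bR^2$.

*Step 1: the sum $\Sigma_1$.* Let $n\ge m+3$. By (24) and $\lambda\delta_n=b/n$,
$$\frac{B_{n,m}}{\lambda r^{n-m}}=\rho_n-r\rho_{n+1}-\lambda\tilde\rho_n=\rho_n\Big(\frac{\chi_n}\varepsilon+O(\chi_n)\Big).$$
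Similarly,
$$\frac{A_{n,m}}{\lambda r^{n-m}}=U_m\big[(s_n+a)\tilde\rho_n-rs_{n+1}\tilde\rho_{n+1}\big]+W_n\big[s_m+a-(1+\lambda)s_{m+1}\big],$$
where
$$\begin{aligned}U_m&=(1+\lambda)(s_m-\lambda s_{m+1})=s_m(1+O(\lambda)),\\ W_n&=r\big[(s_{n+1}+s_n)\rho_{n+1}-rs_{n+1}\rho_{n+2}\big]=s_n\rho_n(1+O(\lambda)).\end{aligned}$$
Since $a-1=b$, the two brackets in the expression for $A_{n,m}$ equal
$$s_n\tilde\rho_n\Big(\lambda+\frac{\chi_n}\varepsilon+O(\chi_n)\Big)\qquad\text{and}\qquad s_m\Big(-\lambda+\frac b{s_m}+O(\lambda^2)\Big).$$
Both parentheses are $O(\lambda)$. Hence
$$\frac{A_{n,m}}{\lambda r^{n-m}s_ns_m\rho_n}=\frac b{s_m}-\frac b{s_n}+(1-\delta_n)\frac{\chi_n}\varepsilon+O(\chi_n).$$
For small $\varepsilon$, both $A_{n,m}$ and $B_{n,m}$ are therefore nonnegative.

For $n-m\in\{1,2\}$, we have $|A_{n,m}|\le C\lambda s_n^2\rho_n$ and $|B_{n,m}|\le C\lambda\rho_n$. In that case (9) gives $s_n^2X_{n,m}+Y_{n,m}\le C\sum_{i=m}^ne_{i-1}$. It follows that
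$$\Sigma_1\ge-C\lambda E-CT^bR^2 .$$

*Step 2: the sum $\Sigma_2$.* We have $\lambda\sum_{l=1}^kr^l=1-r^k$ and $r\le e^{-\lambda/2}$. For $n\ge T$, we also have
$$|\rho_{n+l}/\rho_n-1|\le4\varepsilon\lambda l\,e^{4\varepsilon\lambda l},\qquad|s_{n\pm l}/s_n-1|\le C\varepsilon\lambda l .$$
Inserting these estimates in the row sums, we find that each of $\bar\beta_n$, $\bar\beta_{n+1}$ and $\bar\alpha_n/s_n$ equals
$$\rho_n\big(2-r^{n-T}+O(\varepsilon)\big).$$
By (9) and (17), the $n$-th term of $\Sigma_2$ is thus $\frac12(2-r^{n-T})\rho_ne_n+O(\varepsilon\rho_ne_{n-1})$. Hence
$$\Sigma_2\ge(\tfrac12-C\varepsilon)E-CT^bR^2 .$$

*Step 3: the sum $\Sigma_3$.* Grouping the pairs $(m+l,m)$ and $(m,m+l)$ gives $\Sigma_3=\lambda\sum_{l\ge1}r^lJ_l$, with
$$J_l=\sum_{m\ge T}\varphi_l(m)(\mathcal L_{m+l,m+l}-\mathcal L_{m,m}),\qquad\varphi_l(m)=\rho_{m+l}\big(s_{m+l}-s_m+\delta_{m+l}s_m\big).$$
Fix $l$, and let $\Pi=1+l/T$. For $t\ge T$ and $i=0,1,2$ we have $|\rho^{(i)}(t)|\le Ct^{b-i}$. With (5), $1/\lambda\le T$ and $m+l\le\Pi m$, this bounds the forward differences of $\varphi_l$:
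$$|\Delta^i\varphi_l(m)|\le CT\,\Pi^3m^{b-i},\qquad i=0,1,2.\tag{26}$$

We can write $J_l=\sum_{n\ge T}\psi_ns_n\mathcal L_{n,n}$, where
$$\psi_n=-\frac{\varphi_l(n)}{s_n}\quad(T\le n<T+l),\qquad\psi_n=\frac{\varphi_l(n-l)-\varphi_l(n)}{s_n}\quad(n\ge T+l).$$
On the first range, (26) bounds the supremum and the variation of $\psi$ by $CT^b\Pi^4$. On the second range, with $m=n-l$, it gives
$$|\psi_n|\le CT^2\Pi^4m^{b-2},\qquad|\psi_{n+1}-\psi_n|\le CT^2\Pi^4m^{b-3}.$$
Since $b<2$, we deduce $|\psi_T|+\sum_n|\psi_{n+1}-\psi_n|\le CT^b\Pi^4$. Summation by parts and (15) now yield $|J_l|\le CT^b\Pi^4R^2$. Finally, $\lambda\sum_lr^l(1+l/T)^4\le C$, so
$$|\Sigma_3|\le CT^bR^2 .$$

Inserting the three steps in (25), we obtain $(\frac12-C\varepsilon)E\le CT^bR^2$. □

*Proof of (18) for $1<a<3$.* Fix $\varepsilon$ as in Lemma 5. For large $N$, take $\lambda=N^{-1/2}$. Then $T\le C\sqrt N\le N/2$, and $\rho_n\ge cN^b$ for $N/2\le n\le N$. By Lemma 5,
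$$\sum_{N/2\le n\le N}e_n\le CR^2N^{-b/2}.$$
Now (12) gives $e_N\le CR^2N^{-1-b/2}$, which is (18). The remaining values of $N$ are covered by (14). This completes the proof of Theorem 1. □

## 5 Lower bounds

Both exponents in Theorem 1 are optimal for every $a$, already in dimension one. We state this in the normalized variables.

**Theorem 3.** *Fix $a\ge1$ and $s_1>0$. For every large $N$, there is a problem on $\mathbb R\times\mathbb R$, with $R=1$ and $\operatorname{dom}h^*=[-3,3]$, such that*
$$\max_{N\le n\le2N}\big(\mathcal L^*-\mathcal D(y^n)\big)\ge cN^{-\kappa},\qquad\max_{N\le n\le2N}\big(\mathcal P(x^n)-\mathcal L^*\big)\ge cN^{-1-\kappa/2}.$$

*Proof.* Let $g(x)=ax^2/2$ and $K=\omega\in(0,1]$, and let $h^*$ be the indicator function of $[-3,3]$. Then $\mathcal P(x)\ge3\omega|x|$, and $\mathcal D(y)=-\omega^2y^2/(2a)$ on $[-3,3]$. We start from $(x^0,y^0)=(0,1)$. By (14), the constraint on $y$ is never active.

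The vector $Z_n=(u_n,z_n)=(s_{n+1}x^n,y^{n+1})$ satisfies $Z_0=(0,1)$ and
$$u_n=\frac{s_{n+1}}{s_n+a}(u_{n-1}-\omega z_{n-1}),\qquad z_n=z_{n-1}+\omega\big((1+\theta_n)u_n-u_{n-1}\big).\tag{27}$$
As $|z_n|\le2$, we get $|u_n|\le2\omega n$, and then $|z_n-1|\le6\omega^2n^2$. Thus $z_n\ge1/2$ as long as $\omega n\le1/4$.

If $a\ge3$, take $\omega=1/(4N)$. Then $y^N\ge1/2$. The first equation in (27), whose coefficient is $1+O(1/n)$, gives $-u_N\ge c\omega N$. Both errors at step $N$ are therefore at least $c\omega^2$.

If $a<3$, take $\omega=N^{-1/2}$ and let $b=a-1$. For $n\ge1/(4\omega)$, (27) reads
$$\begin{aligned}u_n&=u_{n-1}-\omega z_{n-1}-\frac b{s_n}u_{n-1}+O(\omega^2|Z_{n-1}|),\\ z_n&=z_{n-1}+\omega u_{n-1}+O(\omega^2|Z_{n-1}|).\end{aligned}\tag{28}$$
Set
$$Q_n=|Z_n|^2+\frac b{\omega s_n}u_nz_n .$$
Choose $T=\lceil C_0/\omega\rceil$, with a constant $C_0\ge1$ such that $\frac12|Z_n|^2\le Q_n\le2|Z_n|^2$ for $n\ge T$. Each step between $1/(4\omega)$ and $T$ multiplies $|Z_n|$ by $1+O(\omega)$, so $Q_T\ge c$. For $n>T$, expanding with (28) gives
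$$Q_n=\Big(1-\frac b{s_n}+O\Big(\omega^2+\frac1{\omega n^2}\Big)\Big)Q_{n-1}.$$
The error terms have a bounded sum over $T<n\le N$. Hence
$$|Z_N|^2\ge c(T/N)^b\ge cN^{-b/2}.$$

For $N\le n\le N+7\sqrt N$, (28) shows that $Z_n$ is the rotation of $Z_N$ by the angle $(n-N)\omega$, up to an error $O(N^{-1/2}|Z_N|)$. So this range contains an index with $|z_n|\ge|Z_N|/2$, and one with $|u_n|\ge|Z_N|/2$. The corresponding dual and primal errors are at least
$$c\omega^2N^{-b/2}=cN^{-\kappa}\qquad\text{and}\qquad c\omega N^{-1-b/4}=cN^{-1-\kappa/2}.\qquad\square$$

**Remark 3.** The lower bounds also hold with the largest admissible steps. Adding a decoupled coordinate with $K=1$, started at its solution, gives $\|K\|=1$ and leaves the errors unchanged.

## 6 Acceleration under growth conditions

We now fix a problem, and allow the constants to depend on it. Let $\mathcal Y^*$ be the set of maximizers of $\mathcal D$. We add the assumption that

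(iv) for some $p\ge2$ and $c>0$, one has $\mathcal L^*-\mathcal D(y)\ge c\operatorname{dist}(y,\mathcal Y^*)^p$ on a ball containing the iterates.

The algorithm uses neither $p$ nor $c$.

**Theorem 4.** *Under assumption (iv), the estimates*
$$\mathcal L^*-\mathcal D(y^N)\le CN^{-\nu},\qquad\mathcal L(x^N,y)-\mathcal L^*\le C(1+\|y\|)N^{-1-\nu/2}$$
*hold for $N\ge2$ in each of the following cases:*

*(a) $0<\nu<a-1$ and $\nu\le2p/(p-2)$, the last condition being void for $p=2$;*

*(b) $\nu=2a$, for any $a\ge1$, if $p=2$ and $\mathcal Y^*$ is a singleton.*

*Proof.* (a) By (19), $e_n\le CF_n$ and $\operatorname{dist}(y^{n+1},\mathcal Y^*)\le CF_n^{1/p}$. In (16), take for $y$ the projection of $y^{n+1}$ on $\mathcal Y^*$. Since $\mathcal L(x^n,y)\ge0$,
$$e_n=F_n+(a+1)\mathcal L_{n,n+1}\ge F_n-\frac CnF_n^{1/2+1/p}.$$
For any $\varepsilon>0$ and large $n$, this implies $e_n\ge(1-\varepsilon)F_n-C_\varepsilon n^{-\nu}$. This is immediate for $p=2$, and follows from Young's inequality for $p>2$.

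Choose $\varepsilon$ and $\nu'$ with $\nu<\nu'<(1-\varepsilon)(a-1)$. For large $n$, (20) gives
$$F_n\le(1-\nu'/n)F_{n-1}+Cn^{-\nu-1}.$$
By induction, $F_n=O(n^{-\nu})$. We conclude with (19) and (17).

(b) By (iv) and (16),
$$c\|y^{n+1}\|^2\le-\mathcal D(y^{n+1})\le\frac{e_n}{2a}+\frac{\sqrt{e_n}}{s_{n+1}}\|y^{n+1}\|.$$
Thus $\|y^{n+1}\|\le C\sqrt{e_n}$ and $-\mathcal D(y^{n+1})\le Ce_n$. Let $\pi_n=\langle\eta^n,y^{n+1}\rangle$, which is $O(e_n)$. Then
$$\langle\eta^n,v^n\rangle=\pi_n-\pi_{n-1}-\langle\eta^n-\eta^{n-1},y^n\rangle=\pi_n-\pi_{n-1}+O\big(\sqrt{\Gamma_ne_{n-1}}\big).$$
In (10), we write
$$\langle\eta^n,v^n\rangle-a\|w^n\|^2=-ae_n+(a+1)\langle\eta^n,v^n\rangle-ak_n .$$
By (11) and Young's inequality, $\tilde e_n=e_n-2(a+1)\pi_n/s_n$ then satisfies
$$\tilde e_n-\tilde e_{n-1}\le-\frac{2a}{s_n}e_n+\frac{Ce_{n-1}}{n^2}.$$
Since $\tilde e_n=(1+O(1/n))e_n$ and $\sum_{n\le N}1/s_n=\log N+O(1)$, we obtain $e_N=O(N^{-2a})$. With (17), both estimates follow. □

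## 7 Examples

### 7.1 Simplex constrained least squares

Consider the minimization of $\frac12\|Ay-f\|^2$ over the unit simplex. This is the dual of (1) for $K=A^*$ and $g(x)=\frac12\|x\|^2-\langle f,x\rangle$, with $h^*$ the indicator function of the simplex. The Euclidean experiment in [5, Sec. 7.2] is Algorithm 1 for this problem, with $a=2$.

Hoffman's inequality [12] gives (iv) with $p=2$. If the minimizer is unique, Theorem 4(b) shows that the last iterate has objective error $O(N^{-4})$ and primal-dual gap $O(N^{-3})$.

The average $Y^N$ of [5], whose weights are proportional to $\sigma_{n-1}$, behaves differently. The function $H(y)=\mathcal L^*-\mathcal L(x^*,y)$ is affine and nonnegative on the simplex, so
$$\mathcal L^*-\mathcal D(Y^N)\ge H(Y^N)=\frac{\sum_{n=1}^N\sigma_{n-1}H(y^n)}{\sum_{n=1}^N\sigma_{n-1}}.$$
If a single iterate $y^n$, $n\ge1$, lies outside the face $\{H=0\}$, this is at least $c/N^2$ for all $N\ge n$. The average then stays at its worst-case rate, while the last iterate is faster by a power of $N$.

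### 7.2 Total variation denoising

For discrete total variation denoising, isotropic or not, $\mathcal D$ is a quadratic function on a compact semialgebraic set. The Łojasiewicz inequality [2, Cor. 2.6.7] gives (iv) for some $p$, even when the dual solution is not unique. By Theorem 4(a), for every $\mu<2\gamma/3$ and every image, the gap of the last iterate is $O(N^{-2-\epsilon})$ for some $\epsilon>0$.

## 8 Conclusion

We have found the exact worst-case exponents of the last iterate of the accelerated primal-dual algorithm, for all $0<\mu\le2\gamma$. The optimal rate $O(1/N^2)$ holds if and only if $\mu\le2\gamma/3$. The classical parameters lie outside this range, and growth of the dual objective explains why they can nevertheless perform well. We have not tried to optimize the constants. Our proofs use the Euclidean structure in both variables, and the corresponding question for Bregman distances remains open.
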